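# The Memory of a Qubit: An Unconditional Finite-Shot Advantage for Quantum Reservoirs

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum reservoirs are often built from small sub-reservoirs that run independently and are measured finitely many times. It has been unclear whether such a device can learn anything that classical stochastic reservoirs of comparable size cannot. We prove that it can, with one qubit and no complexity assumption. Our main result is that $S$ shots of arbitrary, adaptively chosen $D$-state classical reservoirs reveal at most $(C\log(wDS))^{2qD^3}$ nats about a length-$w$ window over $q$ symbols. The exponent is optimal up to a constant factor. As a consequence, on random binary inputs and for fixed $D$, more than $\exp(w^{1/(5D^3)})$ shots are needed to recall the input at lag $\lfloor w/2\rfloor$, or to track a narrowband filter at a typical frequency, whatever the readout. A one-qubit instance of the QuaRK architecture learns the first task with $O(w)$ shots and the second with $O(1)$ shots. Similar lower bounds hold for entanglement-breaking and stabilizer reservoirs of any fixed size.

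## 1 Introduction

A reservoir computer learns from a time series by driving a fixed dynamical system and training only a readout [1]. Quantum reservoirs [2] use a quantum system for this purpose. Since hardware is small, it is common to pool the measurements of many small, non-interacting sub-reservoirs, which is called spatial multiplexing [3, 4]. The QuaRK architecture of Aaraba, Cherkaoui, Ahmad and Wang [5] combines this idea with reset-rate channels, classical shadows [6] and a Matérn kernel. Its authors prove interpolation and generalization theorems for exact expectation values, and leave open the tradeoff between multiplexing, shots and accuracy.

Their proofs rest on two properties of the reservoir: it contracts, and it sends distinct windows to distinct features. On binary inputs a single classical bit has both properties if it is overwritten by the current input with probability $2/3$. Classical stochastic reservoirs are also universal approximators [7]. So these guarantees do not say what the qubits contribute, and we look for the answer in the number of shots.

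Existing finite-shot theory measures the capacity of a given reservoir [8, 9] or proves limitations due to noise and scrambling [10, 11, 12]. Unbounded memory advantages are known for a single run of a quantum automaton [13, 14, 15]. They do not settle the multiplexed problem. For example, the tasks of [13, 15] depend on letter counts, which two-state chains recover from polynomially many shots. Spectral bounds show that small Markov chains cannot oscillate sharply at generic frequencies [16, 17]. Those bounds concern one matrix, or linear response, whereas a driven reservoir multiplies non-commuting matrices. To our knowledge, no superpolynomial shot lower bound was known for arbitrary multiplexed finite-state reservoirs.

Our contributions are the following.

1. We show that fixed-size classical reservoirs reveal only polylogarithmically much information in $w$ and $S$, however they are tuned and combined. We determine the exponent up to a constant factor.
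2. We give an end-to-end finite-shot learning guarantee for one-qubit QuaRK. Its information is linear in $S$ when $S$ is of order $w$.
3. We deduce stretched-exponential separations for two standard tasks on i.i.d. inputs. We also show that $\Theta(\log\log w)$ bits per sub-reservoir are necessary and sufficient for classical recall with polynomially many shots.

The lower bound uses the collision method developed for branching programs by Brody and Verbin [18], Steinberger [19], and Chattopadhyay, Hatami, Reingold and Tal [20]. Propositions 3 and 4 adapt their influence and Fourier-growth estimates to arbitrary transition probabilities. The new step is to read these estimates as analyticity in the reservoir's parameters. This yields one short summary of the window that serves all reservoirs at once.

Section 2 defines the models. Section 3 gives the quantum learner and the main theorems, Section 4 shows that the classical bounds are sharp, and Section 5 concludes. Proofs are in Appendix A.

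## 2 Framework and background

### 2.1 Notation

Logarithms are natural and $[D]=\{1,\dots,D\}$. Entropy and mutual information are written $H$ and $I$. For a matrix $A$, $|A|$ is its entrywise modulus and $\|A\|$ is the largest row sum of $|A|$. Matrix inequalities are entrywise, and stochastic matrices have unit row sums. Throughout, $w,D,q\ge2$. We put
$$\lambda=1-1/w,\qquad m_t=w-t+1,$$
and note that $\lambda^w\ge1/4$.

### 2.2 Learning from windows

A window is $\mathbf X=(X_1,\dots,X_w)\in\mathcal I^w$, with $X_w$ the latest input. The risk of a prediction $\hat Y$ of a label $Y$ is $\mathbb E(\hat Y-Y)^2$, where the expectation includes shot noise. A *unit linear filter* is a label $Y=\sum_tc_tX_t$ with $\|c\|_2=1$. We single out two.

- **Recall:** $Y=X_{\lceil w/2\rceil}$. This is the short-term memory benchmark [1].
- **Resonance at frequency $\omega$:** $c_t$ is proportional to $\lambda^{m_t}\cos(m_t\omega)$. This is a damped narrowband filter.

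For independent uniform signs $X_t$, predicting zero has risk $1$.

### 2.3 Classical reservoirs with finitely many shots

As in [5], one *shot* initializes a sub-reservoir, applies a time-invariant update to each input of the window, and observes the final state.

Fix a measurable encoder $\psi$ from $\mathcal I$ to probability vectors on $[q]$. A *$D$-state reservoir* is a tuple $P=(P_1,\dots,P_q)$ of $D\times D$ stochastic matrices. Set
$$P(x)=\sum_{a}\psi_a(x)P_a,\qquad F_{\mathbf x}(P)=P(x_1)\cdots P(x_w).$$
A shot started in state $i$ returns a sample from row $i$ of $F_{\mathbf x}(P)$. For an alphabet of $q$ symbols we take $\psi_a(x)=\mathbf 1\{x=a\}$, which gives every time-invariant stochastic machine with $D$ states. Other encoders cover, for example, piecewise linear dependence on a real input with $q$ fixed knots.

A *$D$-state bank with $S$ shots* performs $S$ shots on the same window. Before each shot it may choose a new reservoir and initial state. The choice may depend on $w$, the task, earlier outcomes, and side information $U$ independent of $\mathbf X$, such as training data and private randomness. The *record* $Z$ consists of $U$ and the $S$ outcomes. The readout is any function of $Z$.

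## 3 Methodology

### 3.1 One-qubit reservoir embedding

We use the QuaRK channel with one qubit and inputs in $[-1,1]$. Choose a drive strength $\gamma\in(0,1/4]$ and put $g=\sqrt{\gamma/w}$. The sub-reservoir with angle $\vartheta$ starts in $|+\rangle$ and evolves by
$$\rho\longmapsto\lambda V(x)\rho V(x)^\dagger+(1-\lambda)|+\rangle\langle+|,\qquad V(x)=R_x(\vartheta)R_y(\theta(x)),$$
where $\theta(x)=\pi\tanh(gx/\pi)$. Relative to [5], we set the $R_z$ angle to zero and fix the scalar input projection at $g/\pi$. We multiplex $S$ sub-reservoirs, whose angles $\vartheta_1,\dots,\vartheta_S$ are drawn once and independently from a law $\mu$.

### 3.2 Readout and training

Each sub-reservoir is measured once, in a uniformly random Pauli basis. Its snapshot is three times the outcome $\pm1$ times the corresponding coordinate vector of $\mathbb R^3$. This is an unbiased estimate of the Bloch vector. The snapshots form a feature vector $\hat\Phi\in\mathbb R^{3S}$ of norm $3\sqrt S$.

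Let $\kappa$ be the unit-variance Matérn kernel with fixed smoothness $\nu>1$ and lengthscale $\xi=3\sqrt S$. Given $N$ independent labelled windows, we train the kernel ridge readout
$$\hat h=\arg\min_{h\in\mathcal H_\kappa}\ \sum_{i=1}^N\big(h(\hat\Phi_i)-y_i\big)^2+\|h\|_\kappa^2 .$$

### 3.3 Learning-theoretic analysis

#### 3.3.1 What one qubit learns

**Theorem 1 (Finite-shot learning).** *Let the inputs be i.i.d. with a symmetric law on $[-1,1]$. Consider either of two settings.*

*(a) $\mu$ is uniform on $(-\pi,\pi)$, $Y$ is any unit linear filter, and $\mathsf d=w$.*

*(b) $\mu$ is the point mass at $\omega$, $Y$ is resonance at $\omega$, and $\mathsf d=1$.*

*The risk of $\hat h$, averaged over the angles and the training set, is at most*
$$C_\nu\Big(\gamma^2+\frac{\mathsf d}{\gamma S}+\frac{\mathsf d}{\gamma N}\Big),$$
*where $C_\nu$ depends only on $\nu$. In particular, risk $\varepsilon$ is reached with $S,N=O(\mathsf d\,\varepsilon^{-3/2})$.*

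The three terms come from nonlinear response, shot noise and finite training data. In setting (a) the reservoir does not depend on the task. For uniform signs, $S=O(w)$ shots therefore predict every $X_t$ with risk at most $1/2$, which implies $I(\mathbf X;Z)\ge w/4$ by inequality (5) below. Each outcome is one bit, so this shot count is optimal up to a constant.

#### 3.3.2 What classical reservoirs cannot learn

Put
$$B=\big(1080\log(wDS)\big)^{2qD^3}.$$

**Theorem 2 (Information ceiling).** *For every law of $\mathbf X$ and every $D$-state bank with $S$ shots, $I(\mathbf X;Z)\le B+1$.*

Counting outcomes would allow $S\log D$. Theorem 2 says that, for fixed $D$ and $q$, different classical sub-reservoirs soon become redundant. No contraction, mixing or weak-input assumption is needed.

**Theorem 3 (Separation).** *Let $\mathbf X$ be uniform on $\{\pm1\}^w$, with $w\ge3$ and $q=2$. For every $D$-state bank with $S$ shots and every readout:*

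*(a) the risk on recall is at least $1-5B/w$;*

*(b) the risk on resonance at $\omega$ is at least $1-e(\omega)$, where $e\ge0$ depends only on $(w,D,S)$ and has average at most $225B/w$ over $(-\pi,\pi)$.*

*Moreover, $B=o(w)$ if $D$ is fixed and $S\le\exp(w^{1/(5D^3)})$. The same holds if $S$ is polynomial in $w$ and $D\le(\log w/(5\log\log w))^{1/3}$.*

The classical bank may be designed for the particular lag or frequency. For any fixed target risk in $(0,1)$ and large $w$, the shot counts compare as follows.

| Task | One qubit | Fixed number $D$ of classical states |
|---|---|---|
| Recall | $O(w)$ | more than $\exp(w^{1/(5D^3)})$ |
| Resonance, outside a vanishing fraction of frequencies | $O(1)$ | more than $\exp(w^{1/(5D^3)})$ |

The bound also shows which quantum features the advantage needs.

**Corollary 1 (Coherence and magic are needed).** *Fix $n$. Consider banks of $n$-qubit reservoirs on binary inputs, with arbitrary final measurements. Suppose that for each sub-reservoir, either (i) both input channels are entanglement-breaking, or (ii) the initial state is a mixture of stabilizer states and both channels preserve such mixtures. Then Theorems 2 and 3 hold with a value of $D$ depending only on $n$.*

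Case (i) includes any reservoir that is fully dephased after each step. Case (ii) complements the study of magic in [21] with a shot lower bound.

## 4 Sharpness

A reservoir has only about $qD^2$ parameters, so the cubic exponent in Theorem 2 may look like an artifact of the proof. It is in fact the right order.

**Theorem 4 (Optimal exponent).** *There is an absolute constant $c>0$ with the following property. Fix $q\ge2$ and $D\ge70$. For all large $w$, there are a law on windows over $q$ symbols and a non-adaptive $D$-state bank with $S\le w$ shots such that*
$$I(\mathbf X;Z)\ge(\log w)^{cqD^3}.$$

Thus the information capacity of $D$-state banks with $w$ shots is $(\log w)^{\Theta(qD^3)}$. The extra factor $D$ arises because a window can make a reservoir resolve each of its own parameters to precision $(\log w)^{-\Omega(D)}$.

**Proposition 1 (Logarithmically many states suffice).** *A bank with $D=\lceil3\log_2w\rceil+2$ states and $O(w^5\log w)$ shots recovers a uniform binary window with probability $1-O(1/w)$.*

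With Theorem 3, this shows that recall with polynomially many shots requires $\log D=\Theta(\log\log w)$.

## 5 Conclusion

Spatial multiplexing behaves differently for qubits and for bits once shots are counted. One-qubit reservoirs can deliver a constant amount of new information per shot. Classical reservoirs of any fixed size deliver a polylogarithmic amount in total.

The result compares reservoirs of bounded size, and it is not a running-time speedup over classical computers. It does not cover noiseless real-valued registers, external clocks or intermediate readouts. The qubit must stay coherent for about $w$ steps. The constants are large, and we make no claim about experimental window lengths. Two natural questions are the exact exponent for small $D$, and whether Theorem 3(b) holds at every badly approximable value of $\omega/2\pi$.

## References

[1] H. Jaeger. Short term memory in echo state networks. GMD Report 152, 2002.

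[2] K. Fujii, K. Nakajima. Harnessing disordered-ensemble quantum dynamics for machine learning. *Phys. Rev. Applied* 8, 2017.

[3] K. Nakajima, K. Fujii, M. Negoro, K. Mitarai, M. Kitagawa. Boosting computational power through spatial multiplexing in quantum reservoir computing. *Phys. Rev. Applied* 11, 2019.

[4] J. Chen, H. Nurdin, N. Yamamoto. Temporal information processing on noisy quantum computers. *Phys. Rev. Applied* 14, 2020.

[5] A. Aaraba, S. Cherkaoui, O. Ahmad, S. Wang. QuaRK: A quantum reservoir kernel for time series learning. arXiv:2602.13531.

[6] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics* 16, 2020.

[7] P. Ehlers, H. Nurdin, D. Soh. Stochastic reservoir computers. *Nature Communications* 16, 2025.

[8] F. Hu et al. Tackling sampling noise in physical systems for machine learning applications. *Phys. Rev. X* 13, 2023.

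[9] M. J. Kim, J. Bang, T. Kim. The power of quantum reservoir computing. arXiv:2611.38598.

[10] A. Polloreno. Restrictions on physical stochastic reservoir computers. arXiv:2307.14474.

[11] W. Xiong et al. Role of scrambling and noise in temporal information processing with quantum systems. arXiv:2505.10080.

[12] M. Baumann, J. Stein, C. Linnhoff-Popien. The fundamental memory ceiling of noisy quantum reservoirs. arXiv:2610.26228.

[13] A. Ambainis, R. Freivalds. 1-way quantum finite automata: strengths, weaknesses and generalizations. *FOCS*, 1998.

[14] S. Aaronson, A. Drucker. Advice coins for classical and quantum computation. arXiv:1101.5355.

[15] K. Ng, H. Li, M. Gu, J. Thompson. Single-shot online sequence classification with unbounded quantum memory advantage. arXiv:2608.23669.

[16] F. Karpelevich. On the characteristic roots of matrices with non-negative elements. *Izv. Akad. Nauk SSSR Ser. Mat.* 15, 1951.

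[17] M. Baumann, C. Linnhoff-Popien. Can one hear the size of a clock? arXiv:2611.10252.

[18] J. Brody, E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS*, 2010.

[19] J. Steinberger. The distinguishability of product distributions by read-once branching programs. *CCC*, 2013.

[20] E. Chattopadhyay, P. Hatami, O. Reingold, A. Tal. Improved pseudorandomness for unordered branching programs through local monotonicity. *STOC*, 2018.

[21] W. Xia, S. Cao, X. Qiu, X. Li. Quantum magic and non-commutativity as computational resources in quantum reservoir computing. arXiv:2607.12035.

[22] J. Pauly, D. Nishimura, A. Macovski. A k-space analysis of small-tip-angle excitation. *J. Magn. Reson.* 81, 1989.

[23] O. White, D. Lee, H. Sompolinsky. Short-term memory in orthogonal neural networks. *Phys. Rev. Lett.* 92, 2004.

[24] T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation* 15, 2003.

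[25] M. Horodecki, P. Shor, M. B. Ruskai. Entanglement breaking channels. *Rev. Math. Phys.* 15, 2003.

[26] M. Ajtai. $\Sigma^1_1$-formulae on finite structures. *Ann. Pure Appl. Logic* 24, 1983.

[27] D. Knuth, J. Morris, V. Pratt. Fast pattern matching in strings. *SIAM J. Comput.* 6, 1977.

## Appendix A. Proofs of the learning-theoretic results

### A.1 Proof of Theorem 1

A weakly driven, precessing spin approximately computes a Fourier coefficient of its drive. This is the small-tip-angle approximation of magnetic resonance [22], and storage by rotation is also familiar from linear networks [23]. We need an error bound that is uniform in $w$ at gain $g\asymp w^{-1/2}$.

#### A.1.1 Useful results

For a random function $f(\vartheta)$ determined by $\mathbf X$, define the seminorm
$$\|f\|_*=\sup_{\|\chi\|_{L^2(\mu)}\le1}\Big(\mathbb E\Big|\int\chi f\,d\mu\Big|^2\Big)^{1/2},$$
where $\chi$ is complex and deterministic. Let $\beta=1$ in setting (a) and $\beta=\sqrt w$ in setting (b). In both settings
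$$\sum_{m=1}^w\Big|\int\chi e^{im\vartheta}d\mu\Big|^2\le\beta^2\|\chi\|^2,\qquad \mathsf d=w/\beta^2 .$$
For the Bloch vector $(r_x,r_y,r_z)$ at time $t$, write $s_t=r_x$ and $\zeta_t=-r_z+ir_y$.

**Proposition 2 (Linear response).** $\big\|\zeta_w-g\sum_t(\lambda e^{i\vartheta})^{m_t}X_t\big\|_*\le6\gamma g\beta$.

*Proof.* Put $a_t=\sin\theta(X_t)$ and $b_t=1-\cos\theta(X_t)$. Then $\mathbb Ea_t=0$, $|a_t|\le g$ and $0\le b_t\le g^2/2$. Starting from $\zeta_0=0$ and $s_0=1$, the dynamics are
$$\zeta_t=\lambda e^{i\vartheta}(\zeta_{t-1}+a_ts_{t-1}-b_t\operatorname{Re}\zeta_{t-1}),$$
$$s_t=\lambda\big((1-b_t)s_{t-1}-a_t\operatorname{Re}\zeta_{t-1}\big)+1-\lambda .$$
Write $s_t=1-d_t+u_t$, where $d_0=0$ and $d_t=\lambda(b_t+(1-b_t)d_{t-1})$. Then $d_t\in[0,\gamma/2]$ does not depend on $\vartheta$. Unrolling gives
$$u_T=-\sum_{t\le T}\lambda^{T-t+1}(b_tu_{t-1}+a_t\operatorname{Re}\zeta_{t-1}),$$
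$$\zeta_T=\sum_{t\le T}(\lambda e^{i\vartheta})^{T-t+1}(a_t-a_td_{t-1}+a_tu_{t-1}-b_t\operatorname{Re}\zeta_{t-1}).$$

The seminorm does not increase when we take real parts or multiply by $\lambda e^{i\vartheta}$, and $\|b_tf\|_*\le\frac{g^2}2\|f\|_*$. Orthogonality of martingale differences gives two more rules.

- If $f_{t-1}$ depends only on $X_1,\dots,X_{t-1}$, then $\|\sum_ta_tf_{t-1}\|_*\le\sqrt\gamma\max_t\|f_{t-1}\|_*$.
- If $n_t$ are martingale differences not depending on $\vartheta$, with $|n_t|\le b$, then $\|\sum_{t\le T}(\lambda e^{i\vartheta})^{T-t+1}n_t\|_*\le b\beta$.

Let $A=\max_T\|\zeta_T\|_*$ and $A'=\max_T\|u_T\|_*$. The formula for $u_T$ gives $A'\le\gamma A'/2+\sqrt\gamma A$, so $A'\le\frac87\sqrt\gamma A$. Let $\ell_T=\sum_{t\le T}(\lambda e^{i\vartheta})^{T-t+1}a_t$. Then $\|\ell_T\|_*\le g\beta$, and
$$\|\zeta_T-\ell_T\|_*\le\tfrac12\gamma g\beta+\sqrt\gamma A'+\tfrac12\gamma A\le\tfrac12\gamma g\beta+2\gamma A .$$
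Since $\gamma\le1/4$, this yields $A\le\frac94g\beta$ and then $\|\zeta_w-\ell_w\|_*\le5\gamma g\beta$. Finally, $a_t-gX_t$ is centred and bounded by $g^3/4\le\gamma g$. The second rule completes the proof. ∎

**Claim 1.** *For every $\omega$, $\sum_{m=1}^w\lambda^{2m}\cos^2(m\omega)\ge w/224$.*

*Proof.* With $y=\cos^2\alpha$ we have $\cos^2\alpha+\cos^22\alpha=4y^2-3y+1\ge7/16$. Summing over $\alpha=m\omega$ with $m\le w/2$ gives $2\sum_{m\le w}\cos^2(m\omega)\ge\frac7{16}\cdot\frac w3\ge w/7$. Now use $\lambda^{2m}\ge1/16$. ∎

**Claim 2.** *For every $\mathbf u\in\mathbb R^{3S}$, some $h\in\mathcal H_\kappa$ equals $\langle\mathbf u,\cdot\rangle$ on the sphere of radius $\xi$ and satisfies $\|h\|_\kappa^2\le C'_\nu\xi^2\|\mathbf u\|_2^2$.*

*Proof.* Write $\kappa(z,z')=\varphi(\|z-z'\|_2/\xi)$. The Matérn profile has $\varphi'(1)<0$ and $2(1-\varphi(s))\sim\frac\nu{\nu-1}s^2$ as $s\to0$. Consider the functions $(\kappa(t\mathbf u,\cdot)-\kappa(0,\cdot))/t$ as $t\to0$. Their squared norms tend to $\frac\nu{\nu-1}\|\mathbf u\|_2^2/\xi^2$. On the sphere they converge pointwise to $|\varphi'(1)|\langle\mathbf u,\cdot\rangle/\xi^2$. Take a weak limit point and rescale it. ∎

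**Claim 3 (Leave-one-out bound; see [24]).** *Given the angles, the expected risk of $\hat h$ is at most $4\big(\operatorname{Risk}(h)+\|h\|_\kappa^2/(N+1)\big)$ for every $h\in\mathcal H_\kappa$.*

*Proof.* Fit $N+1$ samples with the same penalty, and let $K$ be their Gram matrix. By concavity of $t/(t+1)$, the diagonal entries of $K(K+\mathrm{Id})^{-1}$ are at most $1/2$. A leave-one-out residual equals the fitted residual divided by one minus the corresponding diagonal entry. The squared leave-one-out residuals therefore sum to at most four times the optimal objective, hence to at most four times the objective at $h$. Take expectations and divide by $N+1$. ∎

#### A.1.2 Proof of the theorem

Choose $\chi$ so that $c_t=\lambda^{m_t}\operatorname{Re}\int\chi e^{im_t\vartheta}d\mu$. In setting (a), take $\chi=\sum_tc_t\lambda^{-m_t}e^{-im_t\vartheta}$, which has $\|\chi\|^2\le16$. In setting (b), take the constant that normalizes $c$, so $\|\chi\|^2\le224/w$ by Claim 1. In both cases $\beta^2\|\chi\|^2\le224$ and $\|\chi\|^2/g^2\le224\,\mathsf d/\gamma$.

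Let $\hat\zeta^{(r)}$ be the estimate of $\zeta_w$ from snapshot $r$, and set
$$\hat Y=\frac1{gS}\sum_{r=1}^S\operatorname{Re}\big(\chi(\vartheta_r)\hat\zeta^{(r)}\big)=\langle\mathbf u,\hat\Phi\rangle .$$
The vector $\mathbf u$ depends only on the angles and the task, and $\mathbb E\|\mathbf u\|_2^2=\|\chi\|^2/(g^2S)$. Given $\mathbf X$, the summands are i.i.d. with mean $\operatorname{Re}\int\chi\zeta_w\,d\mu$ and second moment $3\|\chi\|^2$. By Proposition 2,
$$\mathbb E(\hat Y-Y)^2\le36\gamma^2\beta^2\|\chi\|^2+\frac{3\|\chi\|^2}{g^2S}.$$
Claim 2 realizes $\hat Y$ by a readout $h$ with $\mathbb E\|h\|_\kappa^2\le9C'_\nu\|\chi\|^2/g^2$. Apply Claim 3 and average over the angles. ∎

### A.2 Proof of Theorem 2

The proof has three steps.

1. We bound the total movement of a martingale carried by a $D$-state chain.
2. We deduce that long stochastic products stay bounded under small complex relative perturbations.
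3. We approximate every $F_{\mathbf x}$ within one low-dimensional space of piecewise polynomials.

#### A.2.1 Useful results

**Proposition 3 (Variation bound).** *Let $Q_0,\dots,Q_n$ be a possibly inhomogeneous Markov chain in which each $Q_t$ takes at most $D\ge1$ values. Let $v$ take values in $[0,1]$, and put $M_t=\mathbb E[v(Q_n)\mid Q_t]$ and $p=\mathbb Ev(Q_n)$. For every $h\ge1$,*
$$\sum_{t=1}^n\mathbb E|M_t-M_{t-1}|\le(120h)^{D-1}\,(p+n^2e^{-h}).$$

*Proof.* We use induction on $D$. For $D=1$ the sum is zero. Let $D\ge2$, and put $L=(120h)^{D-2}$ and $\bar p=p+n^2e^{-h}$.

*Collisions.* Identify each state space with $[D]$, adding unused states if needed, and let $T_t$ be the transition matrices. With independent uniform variables $U_t\in(0,1)$, realize the chain as $Q_t=G_t(Q_{t-1})$, where
$$G_t(i)=\min\Big\{j:\sum_{l\le j}T_t(i,l)\ge U_t\Big\}.$$
The possible values of the map $G_t$ are pointwise ordered. Two pointwise ordered permutations are equal, because their values have the same sum. So at most one possible value of $G_t$ is a permutation. Relabel the states at successive times so that this permutation, if it exists, is the identity.

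Let $J_t$ indicate that $G_t$ is not injective, which we call a *collision*, and put $\pi_t=\mathbb EJ_t$. The $J_t$ are independent. The process $M_t$ is a martingale for the filtration $\mathcal F_t$ generated by $Q_0,G_1,\dots,G_t$.

*Blocks.* Split time into blocks $I_k=(t_{k-1},t_k]$, $1\le k\le m$, closing a block as soon as its sum of $\pi_t$ reaches $h$. Every block has sum at most $2h$, and every block except possibly the last has sum at least $h$. Put
$$\Delta_t=M_t-M_{t-1},\qquad W_k=M_{t_k}-M_{t_{k-1}},\qquad N_k=\sum_{t\in I_k}J_t .$$

Given $\mathcal F_{t-1}$, the increment $\Delta_t$ has mean zero and takes a single value on $\{J_t=0\}$. Hence $\mathbb E|\Delta_t|\le2\mathbb E[J_t|\Delta_t|]$. For $t\in I_k$ we have $\Delta_t=\mathbb E[W_k|\mathcal F_t]-\mathbb E[W_k|\mathcal F_{t-1}]$. Since $J_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$,
$$\mathbb E[J_t|\Delta_t|]\le\mathbb E[J_t|W_k|]+\pi_t\mathbb E|W_k| .$$
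Thus block $k$ contributes at most $2\mathbb E[(N_k+2h)|W_k|]$. The exponential Markov inequality gives $\Pr(N_k>5h)\le e^{-5h+2(e-1)h}\le e^{-h}$. Using $|W_k|\le1$ and $N_k,m\le n$, we obtain
$$\sum_t\mathbb E|\Delta_t|\le14h\sum_k\mathbb E|W_k|+2n^2e^{-h}.\tag{1}$$

*Removing a state.* Fix a parity, and call the blocks $k\le m-1$ of that parity *frozen*. Let $\mathcal G$ be generated by the maps in the frozen blocks, and put $\tilde M_t=\mathbb E[v(Q_n)\mid\mathcal F_t\vee\mathcal G]$. This process is constant across each frozen block.

Let $2\le k\le m-2$ have the other parity. Then $\tilde M_{t_{k-1}}$ does not involve the maps in $I_k$, so independence gives $W_k=\mathbb E[\tilde M_{t_k}-\tilde M_{t_{k-1}}\mid\mathcal F_{t_k}]$. By Jensen's inequality and the constancy across block $k+1$,
$$\mathbb E|W_k|\le\mathbb E|\tilde M_{t_{k+1}}-\tilde M_{t_{k-1}}|.\tag{2}$$

Outside a $\mathcal G$-measurable event of probability at most $ne^{-h}$, every frozen block contains a collision. In that case, conditionally on $\mathcal G$, the states at the ends of the frozen blocks form a Markov chain with at most $D-1$ values at each time. The differences on the right of (2) are increments of its martingale $\tilde M$. The terminal value of this martingale is a $[0,1]$-valued function of the last such state, with conditional mean $\mathbb E[v(Q_n)|\mathcal G]$.

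Apply the induction hypothesis conditionally, and use the trivial bound $n$ on the exceptional event. The sum of (2) over $k$ is then at most $L\bar p+n^2e^{-h}$.

Now add the two parities. Each remaining block $k\in\{1,m-1,m\}$ has $\mathbb E|W_k|\le2p$, because $M_t\ge0$ has mean $p$. Therefore $\sum_k\mathbb E|W_k|\le(2L+6)\bar p\le8L\bar p$. By (1), the total is at most $112hL\bar p+2\bar p\le120hL\bar p$. ∎

**Proposition 4 (Complex stability).** *Let $T_1,\dots,T_w$ be $D\times D$ stochastic matrices with entries at least $\tau>0$. Put*
$$h=\log(w^2/\tau),\qquad\eta=\tfrac14(120h)^{1-D}.$$
*If the complex matrices $E_t$ have zero row sums and $|E_t|\le\eta T_t$, then*
$$|(T_1+E_1)\cdots(T_w+E_w)|\le2\,T_1\cdots T_w .$$

*Proof.* Fix a row. Let $p_t$ and $p_t'$ be that row of the unperturbed and perturbed products of length $t$. We prove $|p'_t|\le2p_t$ by induction, the case $t=0$ being clear.

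Fix $t\ge1$ and a state $j$, and let $v_s$ be column $j$ of $T_{s+1}\cdots T_t$. Telescoping and the zero row sums give
$$p'_t(j)-p_t(j)=\sum_{s=1}^tp'_{s-1}E_sv_s=\sum_{s=1}^t\sum_{a,b}p'_{s-1}(a)E_s(a,b)\big(v_s(b)-v_{s-1}(a)\big).$$
By the induction hypothesis and Proposition 3, the modulus is at most
$$2\eta\sum_{s,a,b}p_{s-1}(a)T_s(a,b)\,|v_s(b)-v_{s-1}(a)|\le\tfrac12\big(p_t(j)+\tau\big).$$
Since $p_t(j)\ge\tau$, this is at most $p_t(j)$. ∎

**Proposition 5 (One summary for all reservoirs).** *For $0<\varepsilon\le1/2$ there is a map $\sigma$ from $\mathcal I^w$ to a finite set $\Sigma$ with*
$$\log|\Sigma|\le\big(360\log(wD/\varepsilon)\big)^{2qD^3}$$
*such that $\sigma(\mathbf x)=\sigma(\mathbf x')$ implies $\|F_{\mathbf x}(P)-F_{\mathbf x'}(P)\|\le\varepsilon$ for every $D$-state reservoir $P$.*

*Proof.* Put $\tau=\varepsilon/(8wD)$ and $K=qD^2$, and take $h,\eta$ from Proposition 4. Replacing each $P_a$ by $(1-D\tau)P_a+\tau\mathbf 1\mathbf 1^\top$ changes $F_{\mathbf x}(P)$ by at most $2wD\tau=\varepsilon/4$. It therefore suffices to reach accuracy $\varepsilon/2$ on the set $\mathcal P_\tau$ of reservoirs with all entries at least $\tau$.

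Cut $[\tau,1]$ into intervals whose endpoints have ratio at most $1+\eta/2$. At most $1+4h/\eta\le(120h)^D$ intervals are needed. Classifying each of the $K$ entries in this way partitions $\mathcal P_\tau$ into at most $(120h)^{DK}$ cells. Fix a reservoir $P^0$ in each nonempty cell.

For $P$ in the cell of $P^0$ we have $|P_a-P^0_a|\le\frac\eta2P^0_a$. Hence $|P(x)-P^0(x)|\le\frac\eta2P^0(x)$ for every input $x$. By Proposition 4, the matrix polynomial
$$z\longmapsto F_{\mathbf x}\big(P^0+z(P-P^0)\big)$$
has norm at most $2$ on $|z|\le2$. By Cauchy's estimate, its coefficient of $z^k$ has norm at most $2^{1-k}$. That coefficient is a homogeneous polynomial of degree $k$ in the entries of $P-P^0$. Truncating at degree $m=\lceil\log_2(16/\varepsilon)\rceil$ and setting $z=1$ gives error at most $2^{1-m}\le\varepsilon/8$.

Let $\mathcal V$ be the space of matrix-valued functions on $\mathcal P_\tau$ that are polynomials of degree at most $m$ on each cell, with the supremum norm. This space does not depend on $\mathbf x$, and every $F_{\mathbf x}$ lies within $\varepsilon/8$ of its ball of radius $2$. Since $h=\log(8w^3D/\varepsilon)\ge\log(128/\varepsilon)$, we have $m+1\le2h$. Therefore
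$$\dim\mathcal V\le D^2(120h)^{DK}(2h)^K\le(120h)^{(D+1)K}.$$

By the volume bound, the ball has an $\varepsilon/8$-net $\Sigma$ with
$$\log|\Sigma|\le\dim\mathcal V\cdot\log(1+32/\varepsilon)\le h\,(120h)^{(D+1)K}\le(120h)^{2qD^3}.$$
Order the net, and let $\sigma(\mathbf x)$ be its first point within $\varepsilon/4$ of $F_{\mathbf x}$. Equal summaries then give distance at most $\varepsilon/2$ on $\mathcal P_\tau$. Finally, $h\le3\log(wD/\varepsilon)$. ∎

#### A.2.2 Proof of the theorem

Apply Proposition 5 with $\varepsilon=1/(2w^2DS^2)$. Since $\log(wD/\varepsilon)\le3\log(wDS)$, we have $H(\sigma(\mathbf X))\le B$.

Fix a representative window for each attained value of $\sigma$. Let $O$ be the outcomes of the bank on $\mathbf X$. Let $O^*$ be its outcomes on the representative of $\sigma(\mathbf X)$, with the same side information $U$. While the two runs agree, they choose the same next reservoir and initial state, so their next outcomes are within total variation distance $\varepsilon/2$. Coupling shot by shot gives
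$$\Pr(O\ne O^*)\le\frac{S\varepsilon}2=\frac1{4w^2DS}.\tag{3}$$
Fano's inequality yields $H(O|O^*)\le\log2+\Pr(O\ne O^*)\,S\log D\le1$. The pair $(U,O^*)$ is conditionally independent of $\mathbf X$ given $\sigma(\mathbf X)$. Hence
$$I(\mathbf X;Z)\le I(\mathbf X;U,O^*)+H(O|O^*)\le B+1.\qquad∎$$

### A.3 Proofs of Theorem 3 and Corollary 1

#### A.3.1 A bound for all linear filters

Keep $\varepsilon$ and $\sigma$ from A.2.2, and put
$$\bar{\mathbf X}=\mathbb E[\mathbf X\mid\sigma(\mathbf X)],\qquad\Gamma=\mathbb E[\bar{\mathbf X}\bar{\mathbf X}^\top].$$
The matrix $\Gamma$ does not depend on the bank.

A unit linear filter has $|Y|\le\sqrt w$, so we may clip predictions to that range. The loss is then at most $4w$. By (3), replacing $O$ by $O^*$ changes the risk by at most $1/w$. No function of $(U,O^*)$ predicts better than $\mathbb E[Y|\sigma]=c^\top\bar{\mathbf X}$. Therefore
$$\operatorname{Risk}\ge1-c^\top\Gamma c-1/w.\tag{4}$$

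For any random variable $V$, Pinsker's inequality and the independence of the signs give
$$\sum_t\mathbb E\big[\mathbb E[X_t|V]^2\big]\le2\sum_tI(X_t;V)\le2I(\mathbf X;V).\tag{5}$$
Taking $V=\sigma(\mathbf X)$ gives $\operatorname{Tr}\Gamma\le2B$.

#### A.3.2 Proof of Theorem 3

*Resonance.* Let $c^\omega$ be the filter at frequency $\omega$, and set $e(\omega)=(c^\omega)^\top\Gamma c^\omega+1/w$. The functions $\cos(m\omega)$, $m\ge1$, are orthogonal with mean square $1/2$. By Claim 1, the average of $e$ is at most $(112\operatorname{Tr}\Gamma+1)/w\le225B/w$. Now apply (4).

*Recall.* Inequality (4) already handles most positions. To reach the specified one, we use time invariance. Put $\ell=\lceil w/2\rceil$, and let $\sigma'$ be the summary for windows of length $\ell$ at the same accuracy $\varepsilon$. Its entropy is at most $B$. By (5), some position $j\in[\ell]$ of a uniform window of length $\ell$ satisfies $\mathbb E[\mathbb E[X_j|\sigma']^2]\le2B/\ell$.

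Consider the block of positions $\ell-j+1,\dots,2\ell-j$. It lies inside $[w]$, and its $j$-th entry is the target $X_\ell$. Replace this block by the representative of its summary. Stochastic matrices have norm one, so every $F_{\mathbf x}(P)$ changes by at most $\varepsilon$, and (3) still holds.

The modified record depends on the window only through the block's summary and the inputs outside the block. Those inputs are independent of the block. Hence the risk is at least $1-2B/\ell-1/w\ge1-5B/w$.

Finally, in both regimes stated in the theorem, $B\le w^{4/5+o(1)}$. ∎

#### A.3.3 Proof of Corollary 1

In case (ii), decompose the initial state, and the image of each pure stabilizer state under each channel, into pure stabilizer states. This defines a classical reservoir on the finite set of such states.

In case (i), each channel has the form $\rho\mapsto\sum_k\operatorname{Tr}[M_{a,k}\rho]\,\rho_{a,k}$ for a POVM $(M_{a,k})_k$ and states $\rho_{a,k}$ [25]. Carathéodory's theorem, applied to the separable Choi matrix, allows at most $16^n$ terms. The states $\rho_{a,k}$ and the initial state then carry a classical reservoir with at most $2\cdot16^n+1$ states.

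In both cases the final quantum state is the mixture prescribed by the classical chain. One classical shot and private randomness therefore simulate any final measurement exactly. ∎

### A.4 Proof of Theorem 4

We make the window act as a program that evaluates a Boolean formula on coins built into the reservoir. The formula identifies the reservoir and outputs a bit assigned to it. The AND–OR amplifier we use is classical [26, 18].

Put $k=\lfloor(D-42)/14\rfloor\ge2$ and $r=\lfloor\log_2w/(k+3)\rfloor$. All asymptotics are for $w\to\infty$ with $q$ and $D$ fixed. Set
$$G=r^{k-1},\qquad\varrho=\exp(-10r^{-k}),\qquad\mathcal E=[q-1]\times[k]\times[k].$$
The reservoirs are indexed by $\mathbf n\in\{0,\dots,G-1\}^{\mathcal E}$. Their number is $M=r^{(k-1)k^2(q-1)}$.

#### A.4.1 The formula

Let $f(p)=1-(1-p^r)^{2^r}$. This is the acceptance probability of an OR of $2^r$ ANDs, each of $r$ independent coins with heads probability $p$. With $p=(1+y/r)/2$ we have, uniformly for bounded $y$,
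$$f(p)\to1-\exp(-e^y),\qquad f'(p)/r\to2e^y\exp(-e^y).$$
So $f$ has a fixed point $p_*$ with $y\in[-1,0]$, and $f'\ge c_1r$ within distance $1/r$ of $p_*$, for an absolute constant $c_1\in(0,1)$. By monotonicity, $f$ preserves each side of $p_*$ and
$$|f(p)-p_*|\ge\min(c_1r|p-p_*|,\,c_1).$$
If $|p-p_*|\ge r^{-k}$, then $k+1$ iterations reach distance at least $c_1$ from $p_*$. One more iteration comes within $e^{-\Omega(r)}$ of $0$ or $1$, because $f(p)\le(2p)^r$ and $1-f(p)\le\exp(-(2p)^r)$.

Reservoir $\mathbf n$ will provide a coin with heads probability $\varrho^{n_e}$ for each $e\in\mathcal E$. It will also provide two fixed coins, with heads probabilities $\varrho$ and $p_*\varrho^{1/2-G}<1$.

For $0\le a\le G$, take the AND of coin $e$, of $G-a$ copies of the first fixed coin, and of the second fixed coin. It accepts with probability $p_*\varrho^{\,n_e-a+1/2}$. This differs from $p_*$ by at least $r^{-k}$, and exceeds $p_*$ exactly when $n_e<a$. After $k+2$ rounds of amplification it tests whether $n_e<a$, with error $e^{-\Omega(r)}$.

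An AND of $2|\mathcal E|$ such tests or their negations checks whether $\mathbf n$ equals a given index. An OR over indices then computes any prescribed Boolean function $\phi(\mathbf n)$, with error at most $2M|\mathcal E|e^{-\Omega(r)}=o(1)$. Written with AND and NOT, this formula has at most $2k+7$ nested AND gates. Its size is $2^{(k+2)r}r^{O(1)}=o(w)$.

#### A.4.2 Running the formula

Use states $\mathbb Z_D$ and symbols $0,\dots,q-1$. Symbol $0$ rotates the cycle by one step. Each symbol $a\ge1$ acts as the identity except on three intervals:

- a *swap* interval, whose two sites are exchanged;
- a *merge* interval, where one site is sent to its neighbour;
- a *coin* interval, with $k+2$ sources and $k$ targets.

Source $i\le k$ moves to target $j$ with probability $1-\varrho^{n_{(a,i,j)}}\le10/r\le1/k$, and otherwise stays. The two other sources move to the first target with the tails probabilities of the fixed coins. Targets stay in place. Since $D\ge14k+42$, we can separate the three intervals by gaps of at least $4k+12$ sites.

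Fix a workspace of $4k+12$ consecutive sites. The word $0^sa0^{D-s}$ applies symbol $a$ with its intervals shifted by $-s$. If one shifted interval lies inside the workspace, the other two miss it. We can therefore apply any adjacent swap, a merge, or a coin step within the workspace, using $D+1$ symbols each. Swaps and a merge generate all maps of the workspace into itself.

The workspace consists of sites $\mathrm{IN}$, $\mathrm H$ and $\mathrm T$, one parking site for each of the $2k+7$ levels, and $2k+2$ consecutive scratch sites. A subformula with $l$ nested ANDs is run by a word that sends $\mathrm{IN}$ to $\mathrm H$ or $\mathrm T$ with the correct probabilities and fixes the parking sites above level $l$. The construction is recursive.

- **Coin.** Send $\mathrm{IN}$ to the appropriate source in the scratch area and apply the coin step. Then send the appropriate target to $\mathrm T$ and all other scratch sites to $\mathrm H$.
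- **NOT.** Run the child, then exchange $\mathrm H$ and $\mathrm T$.
- **AND at level $l$.** Run the children in turn. After each, send $\mathrm H$ to $\mathrm{IN}$ and $\mathrm T$ to parking site $l$. At the end, send $\mathrm{IN}$ to $\mathrm H$ and parking site $l$ to $\mathrm T$.

The resulting word has length $o(w)$ and does not depend on $\mathbf n$. Pad it to length $w$ with swaps of empty scratch sites, followed by $w\bmod(D+1)$ zeros. The padding only rotates the final state by a known amount.

Now draw $\phi$ uniformly, let $\mathbf X$ be its word, and take one shot of each reservoir from $\mathrm{IN}$. This uses $M\le w$ shots and recovers each of the $M$ independent bits $\phi(\mathbf n)$ with error $o(1)$. By data processing and Fano's inequality,
$$I(\mathbf X;Z)\ge(1-o(1))M\log2\ge(\log w)^{cqD^3}$$
for a suitable absolute constant $c>0$. ∎

### A.5 Proof of Proposition 1

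Put $k=\lceil3\log_2w\rceil$. For each pattern in $\{\pm1\}^k$, run its string-matching automaton [27], which has $k$ states before the first full match. At that match, enter a state "alive". At each later step, move from "alive" to an absorbing state with probability $1/w$. This uses $k+2$ states.

The final state is "alive" with probability $\lambda^{w-t}$ if the first match ends at time $t$, and with probability zero if there is no match. These values are at least $1/(4w)$ apart. By Hoeffding's inequality, $O(w^2\log w)$ shots per pattern locate the first occurrences of all $2^k\le2w^3$ patterns, with total failure probability $O(1/w)$.

Two length-$k$ substrings at different positions agree with probability $2^{-k}$, even when they overlap. So all such substrings are distinct with probability at least $1-1/w$. In that case the first occurrences determine the window. ∎
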